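# A Short Proof of Strong Convergence of a Modified Extragradient Method for Inverse-Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Noor, and Liou showed that a modified extragradient method converges strongly to the minimum-norm solution of a solvable variational inequality with an $\alpha$-inverse-strongly monotone mapping in a real Hilbert space. We derive their theorem from one elementary inequality and Minty's lemma, both proved here. The step size lies in $(0,2\alpha)$, and the regularization parameters in $(0,1)$ need only tend to zero and have a divergent sum.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $A:C\to H$ is $\alpha$-inverse-strongly monotone for some $\alpha>0$, that is,

$$\langle Au-Av,u-v\rangle\ge\alpha\|Au-Av\|^2,\quad\forall u,v\in C.\tag{1.1}$$

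We write $VI(C,A)$ for the set of points $u\in C$ satisfying the variational inequality

$$\langle Au,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.2}$$

Many methods for (1.2) are built from the metric projection $P_C$, among them the extragradient method of Korpelevič [1] and the two-step method of Noor [2]. To obtain convergence in norm, Yao, Noor, and Liou [3] inserted a shrinking factor into the first step of Noor's method.

*Algorithm 1.1* (see [3]). Fix $\lambda\in(0,2\alpha)$ and $\{\alpha_n\}\subset(0,1)$. Starting from any $x_0\in C$, set

$$y_n=P_C[(1-\alpha_n)(x_n-\lambda Ax_n)],\qquad x_{n+1}=P_C(y_n-\lambda Ay_n),\quad n\ge0.\tag{1.3}$$

Theorem 3.1 of [3] states that $\{x_n\}$ converges strongly to the minimum-norm solution $z$ of (1.2), provided that $VI(C,A)\neq\emptyset$ and

$$\text{(C1)}\ \lim_{n\to\infty}\alpha_n=0,\qquad\text{(C2)}\ \sum_{n=0}^\infty\alpha_n=\infty,\qquad\text{(C3)}\ \lim_{n\to\infty}\frac{\alpha_{n+1}}{\alpha_n}=1.$$

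The proof there shows in turn that the iterates are bounded and that $x_{n+1}-x_n$, $Ax_n-Az$, and $x_n-y_n$ tend to zero. It then identifies weak cluster points through a maximal monotone operator. Xu's lemma on real sequences [4] is applied twice.

The theory of Halpern's iteration [5] offers two other routes, neither of which needs (C3). One is a reduction to the convergence theorem of Chidume and Chidume [6] and Suzuki [7], which then carries the difficulty (see Remark 3.3). The other, the shortest direct route known to us, is the technique of Maingé [8]. One proves boundedness and a descent estimate, and then argues separately according to whether the error is eventually monotone. Saejung and Yotkaew [9] packaged the two cases in a further lemma on real sequences. Recent work on related iterations still uses the two cases [10, Theorem 3.4] or an auxiliary lemma on real sequences [11, Lemma 3.1].

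In this paper, we prove the theorem of [3], without (C3), from the following observation. At each step, either the squared error shrinks by the factor $1-\alpha_n$, or else $\|y_n\|\le\|z\|$ and $y_n$ is close to $x_n$. Along steps of the second kind, the minimality of $\|z\|$ forces $y_n\to z$. So every late step either contracts the error or ends near $z$.

Several ingredients are borrowed. Singling out the indices at which the error fails to decrease is Maingé's idea [8]. Comparing the norm of a trajectory with $\|z\|$ appears, in continuous time, in Attouch and Czarnecki [12]. Passing from weak to strong convergence by a bound such as $\|y_n\|\le\|z\|$ is classical in Tikhonov regularization. Our contribution is to combine these ideas with a test for *contraction* in place of the test for *decrease*. This removes the preliminary boundedness proof, the separate monotone case, and the lemmas on real sequences.

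## 2. Preliminaries

We take only the following textbook facts for granted.

- (i) For $u\in H$, the point $y=P_Cu$ satisfies $\langle y-u,y-v\rangle\le0$ for all $v\in C$.
- (ii) A nonempty closed convex set $K\subset H$ is weakly closed and has exactly one element of minimum norm, namely $P_K(0)$.
- (iii) Every bounded sequence in $H$ has a weakly convergent subsequence.

By (1.1), $A$ is monotone and $(1/\alpha)$-Lipschitz continuous. The first lemma is classical.

**Lemma 2.1** (Minty [13]). *A point $w\in C$ belongs to $VI(C,A)$ if and only if*

$$\langle Av,w-v\rangle\le0,\quad\forall v\in C.\tag{2.1}$$

*In particular, $VI(C,A)$ is closed and convex.*

*Proof.* If $w\in VI(C,A)$, then $\langle Av,w-v\rangle\le\langle Aw,w-v\rangle\le0$. Conversely, for $u\in C$ and $s\in(0,1]$, take $v=w+s(u-w)$ in (2.1). This gives $\langle A(w+s(u-w)),u-w\rangle\ge0$, and we let $s\to0$. Finally, each inequality in (2.1) defines a closed convex set of points $w$. $\square$

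The second lemma is the usual estimate for a projected step, with the shrinking factor included. It covers both steps of (1.3).

**Lemma 2.2.** *Let $\lambda\in(0,2\alpha)$ and $\kappa=1-\lambda/(2\alpha)>0$. Let $x,v\in C$, $t\in[0,1)$, and $y=P_C[(1-t)(x-\lambda Ax)]$. Then*

$$\|y-v\|^2+t\big(\|y\|^2-\|v\|^2\big)\le(1-t)\Big[\|x-v\|^2-\kappa\|x-y\|^2-2\lambda\langle Av,y-v\rangle\Big].\tag{2.2}$$

*Proof.* By (i),

$$2t\langle y,y-v\rangle+2(1-t)\langle y-x,y-v\rangle\le-2\lambda(1-t)\langle Ax,y-v\rangle.$$

The identity $2\langle y-u,y-v\rangle=\|y-u\|^2+\|y-v\|^2-\|u-v\|^2$, used with $u=0$ and $u=x$, turns this into

$$\|y-v\|^2+t\big(\|y\|^2-\|v\|^2\big)\le(1-t)\Big[\|x-v\|^2-\|x-y\|^2-2\lambda\langle Ax,y-v\rangle\Big].$$

To obtain (2.2), insert the following standard consequence of (1.1):

$$\langle Ax-Av,y-v\rangle\ge\alpha\|Ax-Av\|^2-\|Ax-Av\|\,\|x-y\|\ge-\frac{\|x-y\|^2}{4\alpha}.\qquad\square$$

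## 3. Main Result

**Theorem 3.1.** *Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be $\alpha$-inverse-strongly monotone with $VI(C,A)\ne\emptyset$. Let $\lambda\in(0,2\alpha)$, and let $\{\alpha_n\}\subset(0,1)$ satisfy (C1) and (C2). Then, for every $x_0\in C$, the sequence $\{x_n\}$ defined by (1.3) converges strongly to the minimum-norm solution $z=P_{VI(C,A)}(0)$.*

*Proof.* The point $z$ exists by Lemma 2.1 and (ii). For $v=z$, the last term of (2.2) may be dropped, since $\langle Az,y-z\rangle\ge0$. Taking $(x,t)=(y_n,0)$ and then $(x,t)=(x_n,\alpha_n)$, we get

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+r_n,\tag{3.1}$$

where

$$r_n=\alpha_n\big(\|z\|^2-\|y_n\|^2\big)-\kappa(1-\alpha_n)\|x_n-y_n\|^2.$$

Fix $\varepsilon>0$. We claim that there is an $N$ such that

$$\|x_{n+1}-z\|^2\le\max\big\{\varepsilon,\ (1-\alpha_n)\|x_n-z\|^2\big\},\quad\forall n\ge N.\tag{3.2}$$

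Suppose that this inequality fails for infinitely many $n$. For each such $n$, (3.1) gives $\|y_n-z\|^2>\varepsilon$ and $r_n>0$. The latter implies

$$\|y_n\|\le\|z\|,\qquad\kappa(1-\alpha_n)\|x_n-y_n\|^2\le\alpha_n\|z\|^2.\tag{3.3}$$

By (ii) and (iii), there is an increasing sequence $\{n_i\}$ of these indices such that $y_{n_i}$ converges weakly to some $w\in C$ with $\|w\|\le\|z\|$. By (3.3) and (C1), $x_{n_i}-y_{n_i}\to0$.

For any $v\in C$, discarding nonpositive terms from the bound given by (2.2) yields

$$2\lambda(1-\alpha_{n_i})\langle Av,y_{n_i}-v\rangle\le\|x_{n_i}-v\|^2-\|y_{n_i}-v\|^2+\alpha_{n_i}\|v\|^2.\tag{3.4}$$

The right side tends to zero, because $\{y_{n_i}\}$ is bounded, $x_{n_i}-y_{n_i}\to0$, and $\alpha_{n_i}\to0$. Hence $\langle Av,w-v\rangle\le0$, and $w\in VI(C,A)$ by Lemma 2.1. Since $\|w\|\le\|z\|$, we have $w=z$. But then (3.3) gives

$$\varepsilon<\|y_{n_i}-z\|^2\le2\|z\|^2-2\langle y_{n_i},z\rangle\longrightarrow0.$$

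This contradiction proves (3.2).

By induction, (3.2) implies

$$\|x_{n+1}-z\|^2\le\max\Big\{\varepsilon,\ \|x_N-z\|^2\prod_{k=N}^n(1-\alpha_k)\Big\},\quad\forall n\ge N.$$

The product is at most $\exp(-\sum_{k=N}^n\alpha_k)$, which tends to zero by (C2). Thus $\|x_n-z\|^2\le\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to z$. $\square$

*Remark 3.2.* Theorem 3.1 contains [3, Theorem 3.1], where the constant $\lambda$ lies in an interval $[a,b]\subset(0,2\alpha)$ and (C3) is also assumed. The proof above never estimates $x_{n+1}-x_n$ or $Ax_n-Az$, and it does not use maximal monotonicity. It needs boundedness and $x_n-y_n\to0$ only along the indices violating (3.2), where both are read off from the sign of $r_n$.

*Remark 3.3.* We claim no novelty for the fact that (C3) can be omitted. Put $U=(I-\lambda A)P_C$ and $u_n=(1-\alpha_n)(x_n-\lambda Ax_n)$. Then $u_{n+1}=(1-\alpha_{n+1})U^2u_n$, which is Halpern's iteration with anchor $0$ for the averaged mapping $U^2$. Its strong convergence under (C1) and (C2) follows from [6, 7], after which the limit of $x_{n+1}=P_CUu_n$ has to be identified. The proof of Theorem 3.1 uses neither this reduction nor those results.

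## References

[1] G. M. Korpelevič, "An extragradient method for finding saddle points and for other problems," *Èkonomika i Matematicheskie Metody*, vol. 12, no. 4, pp. 747–756, 1976.

[2] M. A. Noor, "A class of new iterative methods for general mixed variational inequalities," *Mathematical and Computer Modelling*, vol. 31, no. 13, pp. 11–19, 2000.

[3] Y. Yao, M. A. Noor, and Y.-C. Liou, "Strong convergence of a modified extragradient method to the minimum-norm solution of variational inequalities," *Abstract and Applied Analysis*, vol. 2012, Article ID 817436, 9 pages, 2012.

[4] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, no. 1, pp. 240–256, 2002.

[5] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[6] C. E. Chidume and C. O. Chidume, "Iterative approximation of fixed points of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 318, no. 1, pp. 288–295, 2006.

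[7] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 135, no. 1, pp. 99–106, 2007.

[8] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[9] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, no. 2, pp. 742–750, 2012.

[10] V. Colao and K. R. Foglia, "On the convergence of HalpernSGD," arXiv:2601.18906, 2026.

[11] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[12] H. Attouch and M.-O. Czarnecki, "Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria," *Journal of Differential Equations*, vol. 179, no. 1, pp. 278–310, 2002.

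[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.
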